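# Sampling Low-Dimensional Latent Space Networks by Surveying Them On-The-Fly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crawler that can only download neighbor lists usually samples a network by a random walk. Zhou, Zhang, Gong and Das proposed speeding up the walk by rewiring, and derived a constant-factor gain in the latent space model. We determine the optimal exponent of the query cost for that model on a torus of dimension 2, 3 or 4.

Let $n$ nodes lie uniformly on a torus of side $L$, linked by a fixed logistic or threshold rule. We assume that the model parameters are known, and that the average degree lies between a large power of $\log n$ and $n^{1-\beta}$ for a fixed $\beta>0$. The simple random walk then needs $L^{2-o(1)}$ distinct queries, and every crawler needs $\Omega(L/\log n)$. We give a crawler that uses $L^{1+o(1)}$ queries, sees no coordinates, and on almost every such network outputs each node with probability $(1\pm o(1))/n$. It keeps a straight course by building a recursive truss from common-neighbor counts. In dimension $D>4$ it uses $L^{D/4+o(1)}$ queries, which we do not claim is optimal.

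## I. Introduction

### A. Aggregate Estimation over Latent Space Networks

An outside analyst of a social network can typically do just one thing: name a user already seen, and download that user's profile and friend list. Such queries are rationed. To estimate an average over all users, the analyst wants nearly uniform samples for as few queries as possible.

Zhou, Zhang, Gong and Das [1] observed that the downloaded lists contain information that a random walk ignores. Their MTO-Sampler uses common neighbors to remove and replace edges in a virtual overlay. They analyze the gain in the *latent space model* [2], where users have hidden positions and nearby users tend to be friends. For their planar instance, the guaranteed improvement in conductance is a factor of 1.052. We ask how much the same information is worth to the best possible crawler.

### B. Existing Solutions and Their Limits

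Measure length in units of the connection radius, and let $L$ be the side of the latent space. A random walk diffuses, so it takes about $L^2$ steps to cross the space. Optimal edge weights do not change this exponent [3], and neither does rewiring with short edges (Theorem 2). The guarantees of the general-purpose samplers in [4], [5] are proportional to the mixing time.

A crawler that could hold a direction would cross in about $L$ steps. Geographic gossip [7] and lifted Markov chains [8], [9] exploit this, but they require coordinates or the whole graph. Reconstruction algorithms recover coordinates [11], [12], but they also take the whole graph as input. Local information reveals direction only approximately, and the errors accumulate. At polylogarithmic degree, we know of no earlier sampler with cost $L^{2-\Omega(1)}$.

### C. Outline of Technical Results

We build an overlay too, but use it as a surveying instrument. Three ideas are involved.

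First, a long baseline is a good compass. The crawler carries a large simplex of nodes, and determines each new simplex from its distances to the previous one.

Second, a long distance can be measured along a nearly straight chain of smaller simplices, which we call a *truss*. Bending changes the span of a truss only to second order. Trusses can therefore be built from smaller trusses with almost no growth in relative error. After removing the bias of the estimate, we measure a distance $\ell$ with error about $\sqrt\ell$.

Third, a truss must end exactly at its intended node, although it arrives about $\sqrt\ell$ away. A birthday search from both sides closes this gap with about $(\sqrt\ell)^{D/2}$ queries. This is at most $\ell$ when $D\le4$.

Our contributions concern the torus model of Section II, with known parameters and average degree at least a large power of $\log n$:

- **(Algorithm)** Survey-Sampler returns a nearly uniform node with $L^{\max\{1,D/4\}+o(1)}$ queries (Theorem 6).
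- **(Optimality)** Every crawler needs $\Omega(L/\log n)$ queries (Theorem 1), so the exponent is optimal for $D=2,3,4$.
- **(Separation)** The simple random walk needs $L^{2-o(1)}$ distinct queries. On any fixed overlay whose edges span polylogarithmically many hops, it needs $L^{2-o(1)}$ steps (Theorem 2).

The results are asymptotic and count only queries. We have not optimized constants or run experiments.

## II. Preliminaries

### A. Model of the Network

Fix $D\ge2$, $r>0$, $\alpha\in(0,\infty]$ and $\beta\in(0,1)$. Implied constants depend only on these. Each of $n$ nodes $v$ has an independent uniform position $x_v$ on the torus $(\mathbb R/L\mathbb Z)^D$. Nodes at distance $t$ are joined independently with probability
$$\varphi(t)=\frac1{1+e^{\alpha(t-r)}},$$
which means $\mathbf 1[t<r]$ when $\alpha=\infty$. This is the model of [1], with a torus in place of a rectangle. The average degree is $\Theta(\lambda)$, where $\lambda=n/L^D$. Throughout, $n$ is large and
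$$(\log n)^{200D}\le\lambda\le n^{1-\beta}.\tag{1}$$
We rescale length so that $r=1000$. This changes $L$, $\lambda$ and $\alpha$ by constant factors.

The crawler knows $n,L,D,r,\alpha$ and starts from a seed node. A query to a node returns its attributes and the identifiers of its neighbors. Identifiers say nothing about positions. Only nodes already seen can be queried or output.

> **Running Example:** Take $D=2$, $\alpha=\infty$ and polylogarithmic $\lambda$ satisfying (1). Then $L=n^{1/2-o(1)}$.

### B. Performance Measures and Parameters

As in [1], the *query cost* is the number of distinct nodes queried. We measure *bias* by comparing each node's output probability with $1/n$, for the fixed network. A quantity is *negligible* if it is $n^{-\omega(1)}$.

Let $K=\lceil\log^3n\rceil$, and set
$$\ell_j=K^j,\qquad s_j=K^{-20}(C_*\sqrt K)^j,\qquad \eta_j=K^2s_j,$$
$$\rho=K^{-6},\qquad\theta=K^{-17},\qquad\sigma=K^{-30D},\qquad\lambda_0=K/\sigma^2.$$
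The constant $C_*\ge1$ is fixed in the proof of Theorem 4. At level $j$, the length scale is $\ell_j$, the measurement error is $s_j$, and the positioning error is of order $\eta_j$. Note that
$$\eta_{j-1}\le\eta_j/\sqrt K,\qquad\sum_{j\ge0}\eta_j/\ell_j\le2\eta_0=2K^{-18}.\tag{2}$$

Define the top level $J$ by $\ell_{J+2}\le L<\ell_{J+3}$, so that $J=O(\log n/\log\log n)$. Each subroutine call works within distance $O(\ell_{J+1})=o(L)$ of its start. We therefore treat its geometry as Euclidean.

The crawler draws $1+JK$ independent Poisson numbers of mean $\lambda_0L^D$. It assigns disjoint, uniformly random, randomly ordered *classes* of nodes of these sizes. The assignment can be revealed as identifiers appear, at no query cost. By (1), there are enough nodes except with negligible probability. We may thus analyze the classes as independent Poisson processes of intensity $\lambda_0$.

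The nodes of the first class are the *anchors*, and ties are always broken by their order. The other classes are $A_{j,i}$, for $1\le j\le J$ and $1\le i\le K$.

### C. Key for Navigation: Common Neighbors

Let $\mathbf e_0=0$, and let $\mathbf e_1,\dots,\mathbf e_D$ be the standard basis. For a class $A$, put
$$\xi_A(u,v)=\frac{|N(u)\cap N(v)\cap A|}{\lambda_0},\qquad h(t)=\int_{\mathbb R^D}\varphi(|x|)\,\varphi(|x-t\mathbf e_1|)\,dx.$$
The next two lemmas are proved in the Appendix.

**Lemma 1.** *The function $h$ is nonincreasing, and it is positive and real analytic on $(0,200)$. For some $c>0$, we have $-h'(t)\ge ct$ on $(0,100]$.*

**Lemma 2.** *Except with negligible probability, the network and classes are* regular, *meaning that:*

1. *No edge is longer than $K$.*
2. *$|\xi_A(u,v)-h(|x_u-x_v|)|\le\sigma$ for all distinct nodes $u,v$ and all classes $A$.*
3. *Every ball of radius $s_0$ contains an anchor. Every node has $O(\lambda)$ neighbors, of which between $1$ and $O(\lambda_0)$ are anchors.*
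4. *Every ball $B$ of radius in $[1/2,2]$ contains $(1\pm K^{-16})\lambda\operatorname{vol}(B)$ nodes.*

For isometries $g,g'$, write $\|g-g'\|_\ell=\max_{|y|\le\ell}|g(y)-g'(y)|$. We call $g(0)$ the *origin* of $g$, and write $\tau_z$ for translation by $z$.

**Definition 1 (Frame).** Let $F=(v_0,\dots,v_D)$ be anchors in general position. Its *pose* $P_F$ is the isometry with origin $x_{v_0}$ whose axes are the Gram–Schmidt orthonormalization of the vectors $x_{v_a}-x_{v_0}$. We call $F$ a *$j$-frame* if $|x_{v_a}-P_F(\ell_j\mathbf e_a)|\le\eta_j$ for all $a$. We also call $v_0$ the origin of $F$.

Poses are hidden from the crawler. Orthonormalization and trilateration are smooth near the standard simplex, which gives two facts.

- **(G1)** If each $x_{v_a}$ is within $\delta=o(\ell)$ of $g(\ell\mathbf e_a)$, then $\|P_F-g\|_\ell=O(\delta)$.
- **(G2)** Let $F$ be a $j$-frame, and let $w$ be a node within $O(\ell_j)$ of it. Their pairwise distances, known within $s_j$, determine $P_F^{-1}(x_w)$ within $O(s_j)$. For two such nearby $j$-frames, the distances determine $P_F^{-1}P_{F'}$ within $O(s_j)$ in $\|\cdot\|_{\ell_j}$.

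**Local survey.** Assume regularity. By Lemma 1, the lists of $u$ and $v$ determine $\min\{|x_u-x_v|,100\}$ within $O(\sqrt\sigma)\le s_0$, using only their common anchor neighbors. Moreover, nodes within distance 100 have a common anchor neighbor. Querying a node, its anchor neighbors and their anchor neighbors therefore reveals all anchors within distance 100, at cost $K^{O(1)}$.

By (G2), this lets the crawler locate any anchor within distance 20 of a $0$-frame $F$. It can also find an anchor within $O(s_0)$ of $P_F(y)$, for any $|y|\le10$. Finally, it can extend any anchor to a $0$-frame, by choosing a tuple whose estimated distances are within $3s_0$ of those of the standard simplex.

## III. Main Ideas of On-The-Fly Surveying

### A. Technical Challenges: Negative Results

With probability $1-o(1)$, all edges have length $O(\log n)$, and every ball of radius $L/10$ contains at most $n/10$ nodes. Call the ball of this radius around the seed the *home ball*.

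**Theorem 1.** *Under (1), there is $c>0$ such that the following holds with probability $1-o(1)$, for every seed. Any crawler making at most $cL/\log n$ queries has output distribution at total variation distance at least $0.9$ from uniform. For some $\{0,1\}$-valued attribute, it misestimates the mean by at least $0.45$ with probability at least $1/2$.*

*Proof.* After $q$ queries, every node seen is within distance $O(q\log n)$ of the seed. So the crawler sees only the home ball, which proves the first claim. It also cannot distinguish the zero attribute from the indicator of the ball's complement, and their means differ by at least $0.9$. ∎

Random walks fall short of this bound by another factor of about $L$.

**Theorem 2.** *Under (1), with probability $1-o(1)$ the network has the following properties for every seed.*

1. *Let $H$ be any fixed overlay graph whose edges join nodes at most $k$ hops apart. With probability $1-o(1)$, the simple random walk on $H$ takes $\Omega(L^2/(k^2\log^3n))$ steps to leave the home ball.*
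2. *With probability $1-o(1)$, the simple random walk on the network itself visits $\Omega(L^2/\log^5n)$ distinct nodes before leaving the home ball.*

The proof uses standard tools and is in the Appendix.

> **Running Example:** The simple random walk queries $n^{1-o(1)}$ nodes, while Theorem 1 demands only $n^{1/2-o(1)}$.

### B. Deterministic Stability of Trusses

**Definition 2 (Truss).** Let $u,v$ be anchors at distance in $[\ell_j/2,9\ell_j]$. A *level-0 truss* is just the pair $(u,v)$. For $j\ge1$, put $\ell=\ell_{j-1}$. A *level-$j$ truss* from $u$ to $v$ consists of:

- blocks $B_1,\dots,B_m$, each a tuple of $D+1$ anchors;
- a level-$(j-1)$ truss, called a *bar*, for every pair of nodes in $\{u\}\cup B_1$, in any $B_t\cup B_{t+1}$, or in $B_m\cup\{v\}$.

Its nodes must be within $\rho\ell$ of a congruent copy of the following *ideal configuration*, for some $b\in[4,5]$. The node $u$ is at $0$, node $a$ of $B_t$ is at $\ell(tb\,\mathbf e_1+\mathbf e_a)$, and $v$ is at $\ell(m+1)b\,\mathbf e_1$.

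The level-0 trusses in this recursion are its *leaves*, counted with multiplicity. For a constant $C_1=C_1(D)\ge1$,
$$\text{there are at most }(C_1K)^j\text{ leaves, and at most }C_1^j\text{ have an endpoint in any unit ball.}\tag{3}$$
The first bound holds because $m=O(K)$. For the second, induction shows that all nodes of a level-$j$ truss are within $10\ell_j$ of $u$. The blocks are spread along a line, so a unit ball meets only $O(1)$ bars, and the bound follows by induction.

We now express the distance from $u$ to $v$ through the bar lengths. For a block $B=(v_0,\dots,v_D)$, the law of cosines gives the Gram matrix $\Gamma_B$ of the basis $x_{v_a}-x_{v_0}$. For a node $w$ joined to all of $B$, it also gives the inner products of $x_w-x_{v_0}$ with this basis. Multiplying by $\Gamma_B^{-1}$ gives the coordinates of $w$.

The *spine* is the path from $u$ through the first node of each block to $v$. Let $a_0,\dots,a_m$ be its bar lengths. By changing basis from block to block, express its edge vectors $\Delta_0,\dots,\Delta_m$ in the basis of $B_1$. With $\Delta=\sum_t\Delta_t$ and $\langle x,y\rangle=x^{\mathsf T}\Gamma_{B_1}y$, define
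$$\Psi=\sum_{t=0}^m a_t\,\frac{\langle\Delta_t,\Delta\rangle}{\sqrt{\langle\Delta_t,\Delta_t\rangle\langle\Delta,\Delta\rangle}}.\tag{4}$$
At the true lengths, $\Psi=|x_u-x_v|$. The formula also makes sense for inconsistent and complex lengths, using the principal square root.

Give each leaf $e$ a variable $\xi_e$ and the length $h^{-1}(\xi_e)$, and apply (4) level by level. The result is the *span function* $S(\xi)$, whose formula is known to the crawler. Let $\mu_e$ be the value of $h$ at the true length of $e$.

**Theorem 3 [Truss Stability].** *Consider a truss of level $j\le J$ whose endpoints are at distance $d$. Then $S(\mu)=d$. On the complex polydisc $\|\xi-\mu\|_\infty<\rho^2$, the function $S$ is holomorphic, $|S-d|\le\rho d$, and $|\partial S/\partial\xi_e|=O(1)$ for every leaf, uniformly in $j$.*

*Proof.* We first study one level, scaled so that $\ell=1$. Let the bar lengths be complex numbers within $20\rho$ of their ideal values. Each Gram matrix and each change of basis is then $I+O(\rho)$. A product of $O(K)$ changes of basis is $I+O(K\rho)$. Hence
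$$x=\Delta_t/b\quad\text{and}\quad y=\Delta/((m+1)b)$$
both equal $\mathbf e_1+O(K\rho)$, and (4) is holomorphic. With $w=y-x$,
$$\langle x,x\rangle\langle y,y\rangle-\langle x,y\rangle^2=\langle x,x\rangle\langle w,w\rangle-\langle x,w\rangle^2=O(K^2\rho^2).$$
Each fraction in (4) is therefore $1+O(K^2\rho^2)$. Thus
$$\Psi=\sum_t a_t+\Theta,\qquad|\Theta|=O(K^3\rho^2).$$
Apply Cauchy's estimate in every direction of sup norm one. It gives $\|\nabla\Theta\|_1=O(K^3\rho)=O(K^{-3})$ within $19\rho$ of the ideal lengths.

Now induct on the level. Let $\delta_i$ bound the relative error of the level-$i$ span functions on the polydisc. By Lemma 1, $h^{-1}$ extends holomorphically, with bounded derivative, to discs of a fixed radius around $h([1/2,9])$. So $\delta_0=O(\rho^2)$.

Suppose $\delta_{i-1}\le\rho$. The true bar lengths are within $2\rho$ of ideal, so the computed ones are within $11\rho$. The true spine length is the true span plus $O(K^3\rho^2)$, and the span is at least $K/2$. Replacing true lengths by computed ones changes the spine sum by at most a $\delta_{i-1}$ fraction. It changes $\Theta$ by $O(K^{-3}\delta_{i-1})$. Hence
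$$\delta_i\le(1+K^{-2})\delta_{i-1}.$$
Since $J\le K$, all $\delta_i$ are at most $2\delta_0\le\rho$, which closes the induction.

Finally, each partial derivative of $\Psi$ has modulus at most $1+K^{-2}$. The chain rule gives the bound on $\partial S/\partial\xi_e$. ∎

### C. Measuring a Truss with Square-Root Error

Substituting noisy counts into $S$ can leave a bias proportional to $d$. We remove it by a Taylor expansion with independent samples in each factor, a classical device in functional estimation [14].

For a level-$j$ truss, let $\xi^0$ be the vector of counts $\xi_A(e)$ over its leaves, where $A$ is the anchor class. Let $\xi^i$ be the same vector for $A=A_{j,i}$. The *measured length* is
$$\hat d=\sum_{k=0}^K\frac1{k!}\,S^{(k)}(\xi^0)\big[\xi^1-\xi^0,\dots,\xi^k-\xi^0\big],\tag{5}$$
where $S^{(k)}$ is the $k$th derivative, viewed as a multilinear form. Computing (5) needs only the lists of the truss's own nodes.

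**Theorem 4 [Measurement].** *Let $1\le j\le J$. Condition on the anchors, and on any data that, given the anchors, are independent of the classes $A_{j,i}$ and their edges to anchors. Suppose this determines a level-$j$ truss of span $d$ with $\|\xi^0-\mu\|_\infty\le\sigma$. Then the probability that regularity holds and $|\hat d-d|>s_j$ is at most $2e^{-K}$.*

*Proof.* For $i\ge1$, modify $\xi^i_e$ in two ways. Count only nodes within distance $K$ of the first endpoint of $e$, and clip the result to $[\mu_e-\sigma,\mu_e+\sigma]$. Under regularity this changes nothing, so it suffices to analyze the modified estimator.

*Mean.* The vectors $\xi^1,\dots,\xi^K$ are independent with a common mean $\mu'$. The tails of $\varphi$ and of the Poisson distribution give $\|\mu'-\mu\|_\infty\le e^{-\Omega(K)}$. By multilinearity, $\mathbb E\hat d$ is the degree-$K$ Taylor polynomial of $S$ at $\xi^0$, evaluated at $\mu'$.

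On the polydisc of radius $\rho^2/2$ around $\xi^0$, we have $|S|\le10\ell_j$. So the Taylor remainder is at most
$$10\ell_j\sum_{k>K}(4\sigma/\rho^2)^k,$$
which is negligible. So is $|S(\mu')-S(\mu)|$, by Theorem 3 and (3). Hence $|\mathbb E\hat d-d|\le s_j/2$.

*Sensitivity.* The function $\partial S/\partial\xi_e$ is bounded on the same polydisc. For vectors $w_1,\dots,w_k$ of sup norm at most $2\sigma$, Cauchy's estimate in $k$ variables gives
$$\big|(\partial S/\partial\xi_e)^{(k)}(\xi^0)[w_1,\dots,w_k]\big|\le O(1)\,(4k\sigma/\rho^2)^k.$$
Since $k^k\le3^kk!$, summing over the terms of (5) gives $|\partial\hat d/\partial\xi^i_e|=O(1)$ throughout the clipping range.

*Concentration.* Divide the torus into cubes of side $\Theta(1)$. One *input* consists of the nodes of one class $A_{j,i}$ in one cube, together with their edges to anchors. The inputs are independent.

By (3), only $O(K^{D+1}(C_1K)^j)$ inputs matter. Each affects $O(K^DC_1^j)$ counts, by at most $2\sigma$ apiece. If $c_a$ is the largest change in $\hat d$ that input $a$ can cause, then
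$$\sum_ac_a^2=O\big(\sigma^2K^{3D+1}(C_1^3K)^j\big).$$
McDiarmid's inequality [17] states that $\Pr(|\hat d-\mathbb E\hat d|\ge t)\le2\exp(-2t^2/\sum_ac_a^2)$. Take $C_*=C_1^{3/2}$ and $t=s_j/2$. Then $t^2/\sum_a c_a^2=\Omega(K^{57D-41})\ge K$. ∎

> **Running Example:** A top-level truss has $n^{1/2+o(1)}$ nodes and measures its span within $n^{1/4+o(1)}$.

## IV. Algorithm Survey-Sampler

### A. Algorithm implementation

**Definition 3 (Tower).** A *tower* $T$ of height $j$ consists of an $i$-frame $F_i$ for each $0\le i\le j$, and isometries $\kappa_1,\dots,\kappa_j$ known to the crawler, such that
$$|\kappa_i(0)|\le\ell_i,\qquad\|P_{F_{i-1}}\kappa_i-P_{F_i}\|_{\ell_i}\le\eta_i.$$
Write $P_T=P_{F_j}$, and write $T^-$ for the tower without its top level.

A *$j$-route* is a sequence of isometries $g_0=\mathrm{id},g_1,\dots,g_m$, with $m\le10K$, whose consecutive origins are between $3\ell_j$ and $6\ell_j$ apart. Every isometry $g$ with $|g(0)|\le11\ell_{j+1}$ ends a $j$-route of at most $4K$ steps.

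The $\kappa_i$, and the points passed to Link below, are rounded to fixed $n^{-3}$-nets. The rounding errors are absorbed in our bounds. We give each subroutine's specification in italics, followed by its implementation.

**March$_j$.** *Given a tower $T=T_0$ of height $j$ and a $j$-route, return towers $T_t$ of height $j$ and isometries $\hat g_t$ with*
$$\|P_T\hat g_t-P_{T_t}\|_{\ell_{j+1}}=O(\eta_j),\qquad\|P_Tg_t-P_{T_t}\|_{\ell_j}=O(\eta_j).\tag{6}$$
*Also return a level-$j$ truss for each pair of nodes in the same or consecutive top frames.*

Start with $\hat g_0=\mathrm{id}$. Given $T_t$ with top isometry $\kappa$, set $w=\kappa\hat g_t^{-1}g_{t+1}$.

1. For each $a$, call Place$_{j-1}(T_t^-,w\tau_{\ell_j\mathbf e_a})$. The origins of the returned frames form the new top frame.
2. Run March$_{j-1}$ from $T_t^-$ along a route ending at $w$, obtaining a final tower $T'$ and isometry $\hat g'$. Form $T_{t+1}$ from $T'$, the new top frame, and $\kappa'=\hat g'^{-1}w$.
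3. Call Link$_j$ from $T_t^-$ on all pairs of old and new top nodes. Use the coordinates $\kappa(\ell_j\mathbf e_a)$ for old nodes and $w(\ell_j\mathbf e_a)$ for new ones.
4. Measure these trusses by (5), and estimate $P_{T_t}^{-1}P_{T_{t+1}}$ by (G2). Multiply $\hat g_t$ on the right by this estimate to obtain $\hat g_{t+1}$.

For $j=0$, the local survey places the new nodes at $\hat g_t^{-1}g_{t+1}(\mathbf e_a)$ and measures the distances.

**Place$_j(T,g)$.** *For a tower $T$ of height $j$ and $|g(0)|\le10\ell_{j+1}$, return a $0$-frame whose pose differs from $P_Tg$ by $O(\eta_j)$ in origin and $O(\eta_0)$ in linear part.*

March to $g$, obtaining $T'$ and $\hat g$. If $j=0$, return $T'$. Otherwise return Place$_{j-1}(T'^-,\kappa\hat g^{-1}g)$, where $\kappa$ is the top isometry of $T'$.

**Move$(F,z,R)$.** *For a $0$-frame $F$, $1\le R<\ell_{J+1}$ and $|z|\le R$, return a $0$-frame whose pose differs from $P_F\tau_z$ by at most $\theta R$ in origin and $\theta$ in linear part.*

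The *level* of this call is the $j$ with $\ell_j\le R<\ell_{j+1}$. Grow a tower $T$ from $F$ as follows. For $i=1,\dots,j$, form $F_i$ from the origins returned by Place$_{i-1}(T,\tau_{\ell_i\mathbf e_a})$, and set $\kappa_i=\mathrm{id}$. Return Place$_j(T,\tau_z)$.

A *hop at scale $a$* from $F$ draws $Z\in\mathbb R^D$ with density $p(z)\propto e^{-|z|}$ and calls Move$(F,aZ,aK)$. It aborts if $|Z|>K$.

**Meet$_j(F,u)$.** *For an anchor $u$ within $E_j=2K\eta_j$ of the origin of a $0$-frame $F$, return $z$ with $|P_F(z)-x_u|\le K^{-15}E_j+O(s_0)$.*

If $E_j\le10$, use the local survey. Otherwise choose $k$ with $4^{k-1}<E_j\le4^k$, and extend $u$ to a $0$-frame $F'$.

Grow one tree of hops from $F$ and another from $F'$. The generations have scales $4^k,4^{k-1},\dots,1$, and every nonterminal frame has $2^D$ children. Look for two terminal frames, one in each tree, whose origins have estimated distance at most 3. Make up to $K$ independent attempts.

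On success, let $z_1,z_2$ be the sums of the requested displacements along the two branches. Let $g$ be the locally surveyed pose of the second terminal frame relative to the first. Return $z_1+g(-z_2)$.

The random draws for each triple $(j,F,u)$ are made once and reused. Once these *stored draws* are fixed, every subroutine is a deterministic function of its arguments.

**Link$_j(T,u,y,v,y')$.** *Let $T$ have height $j-1$, and let $|y|,|y'|\le10\ell_j$. Suppose the anchors $u,v$ are within $K\eta_j$ of $P_T(y),P_T(y')$, and their distance lies in $[\ell_j/2,9\ell_j]$. Return a level-$j$ truss from $u$ to $v$.*

1. Let $F=$ Place$_{j-1}(T,\tau_y)$, and add Meet$_j(F,u)$ to $y$. Correct $y'$ in the same way.
2. Lay out an ideal configuration from $y$ to $y'$. Run March$_{j-1}$ along a route that reaches its first block and then visits the others in order. The top frames at these stops become the blocks.
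3. Join $u$ to the first block and $v$ to the last by Link$_{j-1}$. In each call, use that block's tower without its top level, and convert the endpoint's coordinates by the block's $\kappa\hat g^{-1}$.

Link$_0$ just returns its pair of nodes.

**Algorithm 1: Survey-Sampler**

1. Draw the classes. Take an anchor neighbor of the seed and extend it to a $0$-frame.
2. Let $k$ be largest with $4^k<\ell_J$. Make $K^7$ successive hops at scale $4^k$, then one hop at each scale $4^{k-1},\dots,1$. Let $u$ be the final origin.
3. Let $U$ be the union of the lists of the anchor neighbors of $u$. Query up to $K\lambda_0$ independent uniform nodes of $U$. Output the first whose estimated distance from $u$ is at most 1.

If a step fails or the query budget of Theorem 6 runs out, output the seed.

### B. Theoretical Analysis

The errors of Move may depend on the network in an arbitrary way. The next lemma shows that each hop smooths out the error of its predecessor.

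The *target* of a hop is $P_F(aZ)$. In the analysis, we let an aborted hop and its descendants land exactly on their targets. Among polynomially many hops, this changes an event of negligible probability.

**Lemma 3.** *Fix the network, the classes and the stored draws used by Move, and suppose Move meets its specification. Consider $N$ hops forming chains or trees from fixed frames, each with scale at least a quarter of its parent's. The joint density of their targets is within a factor $e^{\pm4\theta KN}$ of its value in the* ideal process, *where every hop lands on its target.*

*Proof.* Let $p_a(z)=a^{-D}p(z/a)$. This density is rotation invariant. So, given the earlier hops, a target has density $p_a(\cdot-x)$, where $x$ is the actual starting origin. That origin is within $4\theta Ka$ of the parent's target. Since $\log p_a$ is $(1/a)$-Lipschitz, replacing $x$ by that target changes the density by a factor $e^{\pm4\theta K}$. Multiply over the hops. ∎

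**Theorem 5 [Navigation].** *Assume (1), and let $\gamma=\max\{1,D/4\}$. Except with negligible probability over the network, classes and stored draws, all subroutines of levels $j\le J$ meet their specifications on every legal input. A call of level $j$ costs at most $K^{O(1)}C^j\ell_j^\gamma$ queries, for a constant $C$.*

*Proof.* Assume regularity and induct on $j$, in the order Meet, Link, March, Place, Move. At level 0 the local survey replaces all lower-level calls, and Steps 1–3 are not needed. By (2), an error $O(\eta_{j-1})$ is $o(\eta_j)$, so the implied constants do not grow with $j$.

*Step 1: Meet.* Assume $E_j>10$. Every Move used has radius at most $8K^2\eta_j<\ell_j$, so the induction hypothesis applies to it. The draws of Meet$_j$ are independent of those at lower levels.

In one attempt, let $X$ count the pairs of terminal frames, one from each tree, whose targets are within distance 1. The first two moments of $X$ involve at most four branches at a time. By Lemma 3, they are within a factor 2 of their ideal values, which we now estimate.

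There are $4^{D(k+1)}$ pairs. For one pair, let $W$ be the difference of the targets. With probability at least $1/2$, the terms of $W$ other than the first tree's top hop sum to a vector of length $O(4^k)$. That hop then gives $|W|\le1$ with probability $\Omega(4^{-Dk})$. Its density is everywhere $O(4^{-Dk})$, so $\mathbb EX=\Theta(1)$.

Take two different pairs, with differences $W$ and $W'$. Let $4^i$ be the largest scale at which they use different hops. We claim that
$$\Pr(|W|\le1,\ |W'|\le1)=O(4^{-Dk}4^{-Di}).$$
If $i=k$, condition on everything except two different top hops in one tree. The two events become independent, each with probability $O(4^{-Dk})$. If $i<k$, then $W-W'$ involves no top hop, and $|W-W'|\le2$ has probability $O(4^{-Di})$. A shared top hop supplies the remaining factor.

Each pair has at most $4^{D(i+1)}$ partners with a given $i$. Hence $\mathbb EX^2=O(k)$, and
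$$\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2=\Omega(1/\log n).$$
If $X>0$, two terminal origins are within distance 2 and the crawler detects a meeting. All $K$ attempts fail with negligible probability. A union bound covers the $n^{O(1)}$ inputs.

At any detected meeting, the origins are within distance 4, so the local survey applies. Along each branch, the orientation drifts by $O(k\theta)$ and the total displacement is $O(KE_j)$. The returned vector therefore has error $O(k\theta KE_j)\le K^{-15}E_j$.

*Step 2: Link.* The frame returned by Place is within $E_j$ of $u$, so the call to Meet is legal. The corrected $y$ has error
$$O(\eta_{j-1})+O(\eta_0E_j)+K^{-15}E_j+O(s_0)=O(\eta_{j-1}),$$
because $E_j=O(K^{3/2}\eta_{j-1})$. The same holds for $y'$.

By (6), the endpoints and all block nodes are within $O(\eta_{j-1})\le\rho\ell_{j-1}$ of the ideal configuration. March supplies the bars within and between blocks. The coordinates passed to Link$_{j-1}$ have norm below $10\ell_{j-1}$ and error $O(\eta_{j-1})\le K\eta_{j-1}$. These calls are therefore legal, and they supply the remaining bars.

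*Step 3: All measurements are accurate.* The crawler chooses its trusses adaptively, so we apply Theorem 4 to every possible input of Link$_j$.

An input consists of $O(J)$ anchors and $O(J)$ net points. There are thus $\exp(O(\log^2n))$ inputs. For a fixed input, the output depends only on the anchors, the classes of levels below $j$, their edges to anchors, and the stored draws. It does not depend on the classes $A_{j,i}$.

Condition on the former data and apply Theorem 4 to each input that yields a truss. Since $K\ge\log^3n$, the union of the failure events is negligible. Hence every truss that Link$_j$ can return is measured within $s_j$.

*Step 4: March.* Induct on $t$. By (6) at time $t$, the points $w(\ell_j\mathbf e_a)$ have norm below $9\ell_j$, so the lower-level calls are legal. The new top nodes are within $O(\eta_{j-1})$ of $P_{T_t^-}w(\ell_j\mathbf e_a)$. By (G1), they form a $j$-frame $F'$ with
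$$\|P_{F'}-P_{T_t^-}w\|_{\ell_j}=O(\eta_{j-1}).\tag{7}$$
By (6) at level $j-1$,
$$|\kappa'(0)|=O(\eta_{j-1}),\qquad\|P_{T'}\kappa'-P_{T_t^-}w\|_{\ell_j}=O(\eta_{j-1}).$$
So $T_{t+1}$ is a tower. In particular, the error of the old $\kappa$ is not inherited by $\kappa'$.

On the relevant ball of radius $O(\ell_j)$, the maps $P_{T_t^-}\kappa$, $P_{T_t}$ and $P_T\hat g_t$ agree within $O(\eta_j)$. With (7), this gives the second bound in (6) at time $t+1$. The distances among old and new top nodes then lie between $(1-o(1))\ell_j$ and $(8+o(1))\ell_j$. Their coordinates have error at most $2\eta_j$, so the calls to Link$_j$ are legal.

By Step 3 and (G2), each relative pose is measured within $O(s_j)$ in origin and $O(s_j/\ell_j)$ in linear part. A product of $t$ such estimates has errors $O(t^2s_j)$ and $O(ts_j/\ell_j)$, respectively. Since $t\le10K$, this gives the first bound in (6), with a constant independent of $t$.

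*Step 5: Place and Move.* By (6) and Definition 3, passing a target of Place from level $i$ to level $i-1$ changes its true pose by $O(\eta_i)$ in origin and $O(\eta_i/\ell_i)$ in linear part. Summing with (2) proves the specification of Place.

In Move, (G1) shows that the growing structure is a tower. Its top and bottom poses differ by $O(R\sum_i\eta_i/\ell_i)=O(\eta_0R)$ in $\|\cdot\|_R$. Place adds $O(\eta_j)=O(\eta_0R)$ in origin and $O(\eta_0)$ in linear part. Since $\theta=K\eta_0$, Move meets its specification.

*Step 6: Query cost.* Let $q_j$ be the largest cost of Link, March, Place or Move at level $j$. Let $b_j$ be the largest cost of Meet$_j$. The implementations give
$$q_0=K^{O(1)},\qquad q_j\le O(K)\,(q_{j-1}+b_j).$$
Put $M_j=\max_{i\le j}q_i/\ell_i^{2\gamma}$. One attempt of Meet makes $O(2^{D(k-i)})$ hops at scale $4^i$, each costing at most $M_{j-1}(4^iK)^{2\gamma}$. Since $2^D\le4^{2\gamma}$,
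$$b_j\le K^{O(1)}M_{j-1}(1+E_j)^{2\gamma}.$$
Therefore
$$q_j\le O(K)\,q_{j-1}+K^{O(1)}M_{j-1}(C_*^2K)^{\gamma j}.\tag{8}$$
Dividing by $\ell_j^{2\gamma}$ gives
$$q_j/\ell_j^{2\gamma}\le M_{j-1}\big(O(1/K)+K^{O(1)}(C_*^2/K)^{\gamma j}\big).$$
The last factor is always $K^{O(1)}$, and it is below 1 once $j$ exceeds a constant. Hence $M_j=K^{O(1)}$ uniformly in $j$. Substituting this into (8) proves the cost bound. ∎

We can now prove the main result.

**Theorem 6 [Sampling].** *In the torus model with known parameters satisfying (1), Survey-Sampler makes at most*
$$L^{\max\{1,\,D/4\}+O(1/\log\log n)}$$
*queries. Except with negligible probability over the network, it outputs every node with probability $(1\pm1/\log n)/n$, from every seed.*

*Proof.* Fix a regular outcome for which Theorem 5 holds. The algorithm makes $K^{O(1)}$ calls to Move and $K^{O(1)}$ other queries. Its cost is $K^{O(1)}C^JL^\gamma$. This has the stated form because $\log L=\Theta(\log n)$.

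Let $Y$ be the last target. The characteristic function of $p$ is $(1+|\omega|^2)^{-(D+1)/2}$, and $4^k\ge L/(4K^3)$. In the ideal process, the moduli of the nonconstant Fourier coefficients of the law of $Y$ therefore sum to at most
$$\sum_{m\in\mathbb Z^D\setminus\{0\}}(1+|m|^2K^{-6})^{-K^7(D+1)/2}\le K^{O(1)}e^{-\Omega(K)}.$$
Lemma 3 applies equally to the periodized densities on the torus. With $N=K^7+k$, it shows that the actual density of $Y$ is $(1\pm O(K^{-9}))L^{-D}$ everywhere.

Let $Q\subseteq U$ be the set of nodes that step 3 would accept. The set $U$ contains every node within distance 100 of $u$. Also $|x_u-Y|\le K^{-16}$, and distances are estimated within $s_0$. Thus $Q$ contains every node within $1-2K^{-16}$ of $Y$, and none beyond $1+2K^{-16}$.

Write $\omega_D$ for the volume of the unit ball. For every node $v$,
$$\Pr(v\in Q)=(1\pm O(K^{-9}))\,\omega_DL^{-D},\qquad|Q|=(1\pm O(K^{-16}))\,\omega_D\lambda.$$
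Since $|U|=O(\lambda_0\lambda)$, step 3 fails with negligible probability. Otherwise it returns a uniform node of $Q$. So $v$ is output with probability $(1\pm O(K^{-9}))/n$.

Finally, let $\delta$ be the negligible probability that regularity or Theorem 5 fails. By Markov's inequality, outside a set of networks of probability $\sqrt\delta$, the failure probability given the network is at most $\sqrt\delta$. This adds only a negligible term to each output probability. ∎

**Corollary 1.** *In the same model, let $D\in\{2,3,4\}$ and fix $0<\epsilon<0.45$. The optimal query cost of each of the following tasks, on all but an $o(1)$ fraction of networks, is $L^{1\pm o(1)}$:*

- *sampling a node within total variation distance $\epsilon$ of uniform;*
- *estimating the mean of an arbitrary $[0,1]$-valued attribute within $\epsilon$, with probability $2/3$.*

*Proof.* Theorem 1 gives the lower bounds. For the upper bounds, use one run of Survey-Sampler, or average the attribute over $O(\epsilon^{-2})$ independent runs. ∎

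> **Running Example:** The cost falls from $n^{1-o(1)}$ for the simple random walk to $n^{1/2+o(1)}$, and no crawler has a smaller exponent.

## V. Related Work

**Sampling through neighbor lists.** Zhou et al. [1] introduced on-the-fly rewiring and the latent space question studied here. Chierichetti et al. [4] analyze walk-based uniform samplers. Chierichetti and Haddadan [5] show that these are worst-case optimal in terms of mixing time and average degree. Ben-Eliezer et al. [6] use core–periphery structure to reduce the amortized cost of many samples.

**Faster Markov chains.** Boyd et al. [3] established the diffusive barrier for reversible chains on random geometric graphs, and Theorem 2 is a variant of their result. Olesker-Taylor and Zanetti [10] relate the fastest reversible chain to vertex conductance. The methods of [7], [8], [9] pass the barrier using coordinates or global knowledge.

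**Recovering latent geometry.** Estimating distance from common neighbors appears in Sarkar et al. [2] and Dani et al. [11]. The latter also triangulate from landmarks. Huang, Jiradilok and Mossel [12] navigate with nearly orthogonal local frames while reconstructing a manifold. Our local survey follows these works. The new step is to keep direction over polynomial distances at almost linear query cost.

**Borrowed techniques.** Chains of triangles are classical in geodesy, and trusses made of smaller trusses appear in structural mechanics [13]. Estimator (5) follows the Taylor correction of [14]. The analysis of Meet is the standard second-moment argument for intersections of tree-indexed random sets, as in [15].

## VI. Conclusions

On a latent torus of dimension 2, 3 or 4, with known parameters and density satisfying (1), neighbor lists suffice to sample at almost the cost of crossing the network once. This is a quadratic improvement over the random walk, and the exponent is optimal.

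For $D=5,6,7$, our bound still beats the walk, but we have no matching lower bound. For $D\ge8$ it gives no improvement. The optimal exponent above dimension four remains open, as do constant average degree, unknown link functions and domains with boundary.

## References

[1] Z. Zhou, N. Zhang, Z. Gong, G. Das. Faster random walks by rewiring online social networks on-the-fly. arXiv:1211.5184, 2012.

[2] P. Sarkar, D. Chakrabarti, A. W. Moore. Theoretical justification of popular link prediction heuristics. *COLT*, 2010.

[3] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Mixing times for random walks on geometric random graphs. *ANALCO*, 2005.

[4] F. Chierichetti, A. Dasgupta, R. Kumar, S. Lattanzi, T. Sarlós. On sampling nodes in a network. *WWW*, 2016.

[5] F. Chierichetti, S. Haddadan. On the complexity of sampling vertices uniformly from a graph. *ICALP*, 2018.

[6] O. Ben-Eliezer, T. Eden, J. Oren, D. Fotakis. Sampling multiple nodes in large networks: beyond random walks. *WSDM*, 2022.

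[7] A. G. Dimakis, A. D. Sarwate, M. J. Wainwright. Geographic gossip: efficient averaging for sensor networks. *IEEE Trans. Signal Processing*, 2008.

[8] F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.

[9] K. Jung, D. Shah, J. Shin. Distributed averaging via lifted Markov chains. arXiv:0908.4073.

[10] S. Olesker-Taylor, L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816.

[11] V. Dani, J. Díaz, T. P. Hayes, C. Moore. Reconstruction of random geometric graphs: breaking the Ω(r) distortion barrier. arXiv:2107.14323.

[12] H. Huang, P. Jiradilok, E. Mossel. Reconstructing the geometry of random geometric graphs. arXiv:2402.09591.

[13] R. S. Farr, Y. Mao. Fractal space frames and metamaterials for high mechanical efficiency. *EPL*, 2008.

[14] A. Nemirovski. Topics in non-parametric statistics. *Lecture Notes in Mathematics* 1738, 2000.

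[15] Y. Peres. Intersection-equivalence of Brownian paths and certain branching processes. *Comm. Math. Phys.*, 1996.

[16] R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[17] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

## Appendix

**Proof of Lemma 1.** Write $\varphi(t)=\nu((t,\infty))$. The measure $\nu$ is a point mass at $r$ when $\alpha=\infty$, and has density $-\varphi'$ otherwise. Then
$$h(t)=\iint V_{a,b}(t)\,d\nu(a)\,d\nu(b),$$
where $V_{a,b}(t)$ is the intersection volume of balls of radii $a,b$ with centers $t$ apart. Positivity on $(0,200)$ follows.

The quantity $-V'_{a,b}(t)$ is the $(D-1)$-volume of the flat ball bounded by the intersection of the two spheres. It is zero if they do not meet. So $h$ is nonincreasing.

Suppose $t\le100$, $a,b\in[1000,1100]$ and $|a-b|\le t/2$. The flat ball is at distance $|t^2+a^2-b^2|/(2t)\le600$ from the first center, so its radius is at least 800. These pairs $(a,b)$ have measure $\Omega(t)$, which gives $-h'(t)\ge ct$.

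For $\alpha=\infty$, $h(t)$ is a constant times $\int_{t/2}^r(r^2-s^2)^{(D-1)/2}ds$, which is analytic on $(0,2r)$. For finite $\alpha$, rescale to get
$$h(t)=t^D\int\varphi(t|y|)\,\varphi(t|y-\mathbf e_1|)\,dy.$$
The poles $r+(2k+1)\pi i/\alpha$ of $\varphi$ avoid a narrow closed sector around the positive axis. In that sector $\varphi$ is bounded and decays exponentially. The integral converges locally uniformly in the open sector, so it is holomorphic there. ∎

**Proof of Lemma 2.** An edge longer than $K$ exists with probability at most $n^2\varphi(K)$, which is negligible.

Each class size is within $O(\sqrt{K\lambda_0L^D})$ of its mean, except with probability $e^{-\Omega(K)}$. Condition on the class memberships and on $x_u,x_v$. The count defining $\xi_A(u,v)$ is then binomial with mean $\lambda_0(h(|x_u-x_v|)+o(\sigma))$. Here the difference between the torus and $\mathbb R^D$ is negligible, by the decay of $\varphi$. Chernoff's bound gives failure probability $e^{-\Omega(\lambda_0\sigma^2)}=e^{-\Omega(K)}$.

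The same bound handles the degrees. For the statements about balls, apply it to balls whose centers and radii lie in $n^{-1}$-nets, and sandwich every other ball between two of these. This works because $\lambda_0s_0^D\ge K$ and $\lambda K^{-32}\ge K$. There are only polynomially many events in total. ∎

**Proof of Theorem 2.** (1) The Varopoulos–Carne bound [16] states that the simple random walk on $H$ satisfies
$$\Pr_u(X_t=v)\le2\sqrt{\deg v/\deg u}\;\exp\!\big(-\operatorname{dist}_H(u,v)^2/(2t)\big).$$
Nodes outside the home ball are at $H$-distance $\Omega(L/(k\log n))$ from the seed. Sum over these nodes and over $t\le cL^2/(k^2\log^3n)\le n$. For small $c$, the sum is $o(1)$.

(2) Divide the torus into a grid of cubes of diameter about 1, and choose a representative node in each. With probability $1-o(1)$, this is possible, all degrees are $O(\lambda)$, and any two nodes in the same or adjacent cubes have $\Omega(\lambda)$ common neighbors.

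Since $D\ge2$, any two grid points are joined by a unit flow of energy $O(\log L)$ [16]. Spread the flow on each grid edge evenly over the two-edge paths between the corresponding representatives. Join arbitrary endpoints to their representatives in the same way. Each network edge is used $O(1)$ times. By Thomson's principle, every effective resistance is therefore $O(\log n/\lambda)$.

Fix a node $w$ outside the home ball. From any node $v\ne w$, the walk hits $w$ before returning to $v$ with probability
$$\frac1{\deg(v)\,R_{\mathrm{eff}}(v,w)}=\Omega(1/\log n).$$
So, with probability $1-o(1)$, no node is visited more than $O(\log^2n)$ times before the walk leaves the ball. By part (1), leaving takes $\Omega(L^2/\log^3n)$ steps. Dividing gives the claim. ∎
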